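# Lower Bounds for Supervisory Control of Partially Observed Probabilistic Discrete Event Systems with Renormalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Yang and Qiu showed that the existence of a partially observing probabilistic supervisor can be decided in polynomial time by comparing pairs of indistinguishable strings. In their model the plant terminates when it attempts a disabled event. We keep their supervisors and let the plant retry with a rational probability $\lambda$. The value $\lambda=1$ gives the renormalization rule of Lawford and Wonham.

For every $\lambda>0$ and $m\ge2$ controllable events, the number of strings that must be compared at once in the worst case lies between $2^{m-1}$ and $2^m$. For fixed $m$, this number is the optimal exponent of verification under the strong exponential time hypothesis. Supervisor existence is PSPACE-complete, even with logarithmically many controllable events.

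For $\lambda=1$ we also study the worst one-step error in total variation. To guarantee an error of at most $\varepsilon\le1/400$ when $m\ge\varepsilon^{-2}$, it is necessary and sufficient to compare $\Theta(m/\varepsilon^2)$ strings. For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish optimal error $0$ from optimal error at least $1-\varepsilon$.

**Keywords:** probabilistic discrete event systems, supervisory control, partial observation, lower bounds.

## 1 Introduction

Supervisory control of discrete event systems originates with Ramadge and Wonham [1]. Lin and Wonham [2] and Cieslak *et al.* [3] extended it to partial observation. Their observability condition compares two strings with the same observation, and Tsitsiklis [4] used this fact to verify it in polynomial time.

A probabilistic discrete event system (PDES) attaches a probability to each transition. A control theory for PDESs must therefore say what happens to the probability of a disabled event. Two answers are relevant here.

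Lawford and Wonham [5] redistribute this probability over the enabled events. Under full observation, they and Pantelic *et al.* [6] characterized the achievable specifications and computed the supervisors, which enable events independently at random. Pantelic and Lawford [7] studied the closest achievable approximation, also under full observation.

Deng, Yang and Qiu [8] turn this probability into termination probability. Their supervisor has a partial observation and assigns to each observation a *roulette*, that is, an arbitrary distribution on control patterns. They proved that a roulette can be replaced by one scaling factor per event. They then characterized achievability by conditions on single strings and pairs of strings, verified these conditions in polynomial time, and computed an infimal achievable superlanguage. A decentralized version appears in [9].

Two neighboring problems have also been studied. Chattopadhyay and Ray [10] optimize a language measure under partial observation. Fijalkow *et al.* [11] match trace probabilities with a controller that sees the state. To our knowledge, neither an existence criterion nor a lower bound was known for exact matching under partial observation with the rule of [5].

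In this paper we ask how far the results of [8] extend toward that rule. We join the two models by a *retry probability* $\lambda$, with $\lambda=0$ for [8] and $\lambda=1$ for [5]. Throughout, supervisors are the general roulette supervisors of [8].

We first show that for every $\lambda>0$ a specification can force all $2^m$ entries of a roulette, where $m$ is the number of controllable events. We then give a necessary and sufficient condition for achievability that compares $2^m$ strings. For every $\lambda>0$ and $m\ge2$, we construct an unachievable specification in which any $2^{m-1}-1$ indistinguishable strings can be served by one roulette. Thus the number two in [8] becomes exponential as soon as $\lambda$ leaves zero. This example yields our lower bounds for exact verification.

For $\lambda=1$ we also consider approximation. A small fixed tolerance reduces the number of strings to be compared from exponential to linear in $m$. Nevertheless, distinguishing zero error from nearly maximal error is PSPACE-hard.

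Section 2 fixes notation. Section 3 introduces retries and shows that roulettes cannot be compressed. Section 4 treats exact control and its verification, and Section 5 treats approximate control. Section 6 concludes. Two automata constructions are given in Appendix A.

## 2 Notation and Preliminaries

In this section we recall the automaton model of [8].

**Definition 1.** A *PDES* is a tuple $G=(X,x_0,\Sigma,\delta,\rho)$ with the following components.

- $X$ is a finite set of states and $x_0$ is the initial state.
- $\Sigma$ is a finite set of events. It contains the controllable events $\Sigma_c=\{\sigma_1,\dots,\sigma_m\}$ and the observable events $\Sigma_o$.
- $\delta:X\times\Sigma\to X$ is a partial transition function.
- $\rho(x,\cdot)$ is a probability distribution on $\Sigma\cup\{\bot\}$, where $\bot$ stands for termination. For $\sigma\in\Sigma$, we have $\rho(x,\sigma)>0$ exactly when $\delta(x,\sigma)$ is defined.

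The language $L_G$ gives the empty string the value 1 and satisfies $L_G(s\sigma)=L_G(s)\rho(\delta(x_0,s),\sigma)$. Its value is 0 where $\delta$ is undefined. The strings of positive value form $\operatorname{supp}(L_G)$. The projection $P:\Sigma^*\to\Sigma_o^*$ erases unobservable events.

**Definition 2.** A *specification* for $G$ is a PDES $H=(Q,q_0,\Sigma,\delta_H,\rho_H)$ with $\operatorname{supp}(L_H)\subseteq\operatorname{supp}(L_G)$. A *state pair* is a pair $(\delta(x_0,s),\delta_H(q_0,s))$ with $s\in\operatorname{supp}(L_H)$. The number of state pairs is denoted by $n$, so $n\le|X||Q|$.

All probabilities in $G$ and $H$ are rational and written in binary. For a vector $w$ and a set $E$, we write $w(E)$ for the sum of the entries in $E$. The total variation distance is $d(b,b')=\max_E|b(E)-b'(E)|$. A DFA is a complete deterministic finite automaton over $\{0,1\}$.

## 3 Partial-Observation Probabilistic Supervisors with Retries

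In this section we define the controlled system and show that the scaling factors of [8] have no counterpart when $\lambda>0$.

A *control pattern* is a set $\theta\subseteq\Sigma_c$ of enabled controllable events. Uncontrollable events are always enabled. A *roulette* is a probability distribution $p$ on the $2^m$ patterns.

Fix a rational $\lambda\in[0,1]$. When the plant draws a disabled event, it draws again under the same pattern with probability $\lambda$, and terminates otherwise. Summing the geometric series gives the following rule.

**Definition 3.** For a distribution $\rho$ on $\Sigma\cup\{\bot\}$ and a pattern $\theta$, the distribution $F_\rho(\theta)$ gives disabled events probability 0 and each enabled event $\sigma$ the probability

$$F_\rho(\theta)(\sigma)=\frac{\rho(\sigma)}{1-\lambda\rho(\Sigma_c\setminus\theta)}.\tag{1}$$

The remaining mass goes to $\bot$. If the denominator vanishes, all mass goes to $\bot$. For a roulette $p$, let $F_\rho(p)=\sum_\theta p(\theta)F_\rho(\theta)$.

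**Definition 4.** A *supervisor* $S$ assigns a roulette $S(t)$ to each $t\in\Sigma_o^*$. The language $L_{S/G}$ is defined like $L_G$, with $F_{\rho(x,\cdot)}(S(P(s)))$ in place of $\rho(x,\cdot)$ at $x=\delta(x_0,s)$. The specification $H$ is *achievable* if $L_{S/G}=L_H$ for some $S$.

**Remark 1.** For $\lambda=0$ this is the controlled language of [8]. For $\lambda=1$ and a nonterminating plant, (1) conditions the plant on the enabled events, as in [5], [6].

**Definition 5.** A *demand* is a pair $(\rho,b)$ of rational distributions on $\Sigma\cup\{\bot\}$ such that $b(\sigma)>0$ implies $\rho(\sigma)>0$ for $\sigma\in\Sigma$. A roulette $p$ *meets* it if $F_\rho(p)=b$, and in general *misses* it by $d(F_\rho(p),b)$. The demand of a string that reaches the state pair $(x,q)$ is $(\rho(x,\cdot),\rho_H(q,\cdot))$.

**Proposition 1.** *$L_{S/G}=L_H$ if and only if $S(P(s))$ meets the demand of $s$ for every $s\in\operatorname{supp}(L_H)$.*

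**Proof.** For necessity, divide the value of each language at $s\sigma$ by its value at $s$. Sufficiency follows by induction on the length of $s$, since a string of value zero has only extensions of value zero. ∎

The next lemma turns families of demands into control problems. It is proved in Appendix A.

**Lemma 1.** *Given demands $D_1,\dots,D_K$ and DFAs $M_1,\dots,M_K$, one can construct in polynomial time a plant and a specification with the following properties.*

1. *The controllable events are those of the demands, and all of them are observable. Five uncontrollable events are added.*
2. *$K\le n\le\sum_i|M_i|+2K+1$, where $|M_i|$ is the number of states of $M_i$.*
3. *For $v\in\{0,1\}^*$, the strings with observation $v\#$ have exactly the demands $D_i$ for which $M_i$ accepts $v$.*
4. *The demand of any other string is met by every roulette.*

It is convenient to describe demands by weights, as in the logit choice rule. Let $\upsilon$ be an uncontrollable event, and let $w\in\mathbb Q_{\ge0}^{\Sigma_c}$. Define a distribution on $\Sigma_c\cup\{\upsilon\}$ by

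$$\pi_w(\theta)(\sigma)=\frac{w_\sigma\,\mathbf 1[\sigma\in\theta]}{1+w(\theta)},\qquad \pi_w(\theta)(\upsilon)=\frac1{1+w(\theta)},$$

and put $\pi_w(p)=\sum_\theta p(\theta)\pi_w(\theta)$.

**Lemma 2.** *Let $\lambda>0$, and suppose that $\lambda=1$ or $w(\Sigma_c)\le\lambda$. If $b$ is rational and some roulette solves $\pi_w(p)=b$, then there is a demand met by exactly the roulettes that solve this equation. For $\lambda=1$, it can be chosen as $(\rho,b)$ with $F_\rho=\pi_w$.*

**Proof.** Put $W=w(\Sigma_c)$ and $\rho(\sigma)=w_\sigma/(\lambda(1+W))$ for $\sigma\in\Sigma_c$. These numbers sum to less than 1. Give the remaining mass to $\upsilon$. The denominator in (1) equals $(1+w(\theta))/(1+W)$. Hence

$$F_\rho(p)(\sigma)=\lambda^{-1}\pi_w(p)(\sigma),\qquad F_\rho(p)(\upsilon)=\rho(\upsilon)(1+W)\,\pi_w(p)(\upsilon).$$

Both factors are positive rationals, and both equal 1 when $\lambda=1$. Take the demand $(\rho,F_\rho(p))$, where $p$ is any solution. ∎

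Let $\lambda>0$ and $c=\lambda/m$. For $A\subseteq\Sigma_c$, let $\pi_A$ denote $\pi_w$ with weight $c$ on $A$ and weight 0 elsewhere. Lemma 2 applies to these weights. For any real vector $p$ on the patterns with sum 1, define

$$g_p(A)=\sum_\theta p(\theta)\,\gamma(|A\cap\theta|),\qquad \gamma(j)=\sum_{i=1}^j\frac{c}{1+ci}.$$

This is a potential of the kind introduced by Hart and Mas-Colell [12] for the Shapley value.

**Lemma 3.** *The potential has the following properties.*

1. *For $\sigma\in A$, we have $\pi_A(p)(\sigma)=g_p(A)-g_p(A\setminus\{\sigma\})$.*
2. *There are nonzero rationals $\kappa_1,\dots,\kappa_m$ such that, for every nonempty $T\subseteq\Sigma_c$,*
$$\sum_{B\subseteq T}(-1)^{|T\setminus B|}g_p(B)=\kappa_{|T|}\sum_{\theta\supseteq T}p(\theta).\tag{2}$$
3. *The map $p\mapsto g_p$ is an affine bijection from the real vectors with sum 1 onto the set functions that vanish at $\emptyset$.*

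**Proof.** By linearity, it suffices to check 1) and 2) for a single pattern $\theta$. Both sides of 1) equal $c/(1+c|A\cap\theta|)$ if $\sigma\in\theta$, and both vanish otherwise.

For 2), suppose first that some $\sigma\in T$ is not in $\theta$. Then the terms for $B$ and $B\cup\{\sigma\}$ cancel. If instead $T\subseteq\theta$, the left side is the $|T|$-th forward difference of $\gamma$ at 0. Call this rational number $\kappa_{|T|}$. Since $\gamma(j+1)-\gamma(j)=\int_0^1y^{j+1/c}\,dy$, we have

$$\kappa_t=\int_0^1(y-1)^{t-1}y^{1/c}\,dy\ne0.$$

By (2) and inclusion–exclusion, $g_p$ determines $p$. Both affine spaces in 3) have dimension $2^m-1$, so the map is bijective. ∎

Let $\mathcal A=\{A\subseteq\Sigma_c:\sigma_m\in A\}$. This family has $2^{m-1}$ members.

**Theorem 1.** *Let $\lambda>0$. The distributions $\pi_A(p)$, $A\in\mathcal A$, determine the roulette $p$. Consequently, for every rational roulette $p$ there are a plant, an achievable specification and an observation $t$ such that every supervisor achieving the specification has $S(t)=p$.*

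**Proof.** Join $A$ to $A\setminus\{\sigma\}$ whenever $\sigma\in A\in\mathcal A$. This graph on the subsets of $\Sigma_c$ is connected. Indeed, each member of $\mathcal A$ has a path to $\{\sigma_m\}$, and each other set $B$ is adjacent to $B\cup\{\sigma_m\}$.

By Lemma 3, the given distributions determine the differences of $g_p$ along all edges. Since $g_p(\emptyset)=0$, they determine $g_p$ and hence $p$. For the second assertion, apply Lemmas 1 and 2 with DFAs that accept every word, and take $t=\#$. ∎

**Remark 2.** When $\lambda=0$, only $m$ parameters of a roulette matter [8, Theorem 1]. When $\lambda>0$, all $2^m-1$ parameters can matter. Similar inversion arguments identify distributions of consideration sets in choice theory [13].

## 4 Probabilistic Supervisory Control Theory with Retries

In this section we bound the number of strings that an existence test must compare. We then show that this number governs the cost of verification.

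### 4.1 The Consistency Theorem

**Definition 6.** A specification $H$ is *$k$-consistent* if, for any $k$ or fewer strings of $\operatorname{supp}(L_H)$ with the same observation, some roulette meets all their demands. The *consistency order* $h_\lambda(m)$ is the least $k\ge1$ such that every $k$-consistent specification, for every plant with $m$ controllable events, is achievable.

By Proposition 1, an achievable specification is $k$-consistent for every $k$. For $\lambda=0$, 1-consistency amounts to the sublanguage and probabilistic controllability conditions of [8], and 2-consistency adds probabilistic observability. Thus [8, Theorem 2] gives $h_0(m)\le2$.

**Example 1.** Let $\lambda=1$ and $m=2$. Suppose that three indistinguishable strings have the following demands, listed in the order $(\sigma_1,\sigma_2,\upsilon)$.

| String | Plant | Specification |
|---|---|---|
| $s_1$ | $(1/2,\,0,\,1/2)$ | $(1/4,\,0,\,3/4)$ |
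| $s_2$ | $(0,\,1/2,\,1/2)$ | $(0,\,1/5,\,4/5)$ |
| $s_3$ | $(1/3,\,1/3,\,1/3)$ | $(1/5,\,1/5,\,3/5)$ |

List the patterns as $\emptyset,\{\sigma_1\},\{\sigma_2\},\{\sigma_1,\sigma_2\}$. The roulettes $(0.1,0.5,0.4,0)$, $(0.3,0.2,0.2,0.3)$ and $(0.2,0.4,0.4,0)$ serve the pairs $\{s_1,s_2\}$, $\{s_1,s_3\}$ and $\{s_2,s_3\}$, respectively. However, $s_1$ and $s_2$ together require $p(\{\sigma_1\})-p(\{\sigma_2\})=0.1$, while $s_3$ requires this difference to vanish. Hence the pairwise test already fails with two controllable events.

**Definition 7.** A finite family of demands is *critical* if no roulette meets all of them, but each proper subfamily is met by some roulette.

**Proposition 2.** *$h_\lambda(m)$ is the supremum of the sizes of critical families with $m$ controllable events.*

**Proof.** By Lemma 1 with DFAs that accept every word, a critical family of size $K$ gives an unachievable specification that is $(K-1)$-consistent. Conversely, an unachievable specification has an observation whose demands have no common roulette, by Proposition 1. These demands are finitely many, so they contain a critical family. ∎

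**Lemma 4.** *For fixed $\lambda>0$ and every $m\ge2$, a critical family of $2^{m-1}$ demands can be constructed in time polynomial in $2^m$. In each of its demands $(\rho,b)$, the same events have positive probability under $\rho$ and under $b$.*

**Proof.** Let $p^\circ$ be uniform on the patterns other than $\Sigma_c$. Let $\mathbf 1_B$ be the set function equal to 1 at $B$ and 0 at all other sets. For a small rational $\eta>0$, put

$$g^*=g_{p^\circ}+\eta\kappa_m\mathbf 1_{\Sigma_c\setminus\{\sigma_m\}}.$$

Since $m\ge2$, we have $g^*(\emptyset)=0$. For each $A\in\mathcal A$, consider the system

$$\pi_A(p)(\sigma)=g^*(A)-g^*(A\setminus\{\sigma\})\qquad(\sigma\in A).\tag{3}$$

First suppose that $p$ solves all these systems. The connectivity argument of Theorem 1 gives $g_p=g^*$. Then (2) with $T=\Sigma_c$ gives $p(\Sigma_c)=p^\circ(\Sigma_c)-\eta=-\eta$. Hence $p$ is not a roulette.

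Next omit the system of one set $A_0\in\mathcal A$, and let $B=A_0\setminus\{\sigma_m\}$. The value $g^*(B)$ occurs in no other system. Put

$$g=g^*+(-1)^{m-|B|}\eta\kappa_m\mathbf 1_B.$$

By Lemma 3 there is a vector $p$ with sum 1 and $g_p=g-g(\emptyset)$, and it solves all the remaining systems. Constants do not affect the alternating sum in (2), so $p(\Sigma_c)=-\eta+\eta=0$. The other entries of $p$ are affine in $\eta$ and equal $1/(2^m-1)$ at $\eta=0$. Therefore they are positive for all choices of $A_0$ when $\eta$ is small enough. Gaussian elimination computes these affine functions, and hence a suitable $\eta$, in time polynomial in $2^m$.

Since $|\mathcal A|\ge2$, each system (3) is solved by one of these roulettes. Lemma 2 turns the systems into demands, and the resulting family is critical. The last assertion holds because these roulettes are positive on all singleton patterns. ∎

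**Theorem 2 (Consistency Theorem).** *A specification is achievable if and only if it is $2^m$-consistent. For every rational $\lambda\in(0,1]$ and every $m\ge2$,*

$$2^{m-1}\le h_\lambda(m)\le2^m.$$

**Proof.** Necessity follows from Proposition 1. For sufficiency, fix an observation $t$. A demand $(\rho,b)$ amounts to the homogeneous equations

$$\sum_\theta p(\theta)\bigl(F_\rho(\theta)(\sigma)-b(\sigma)\bigr)=0\qquad(\sigma\in\Sigma)$$

in $2^m$ unknowns. Among the equations of all strings with observation $t$, choose at most $2^m$ that span the others. They come from at most $2^m$ strings, so some roulette solves them. This roulette solves all the equations, and we take it as $S(t)$. Proposition 1 gives $L_{S/G}=L_H$.

The lower bound follows from Proposition 2 and Lemma 4. ∎

**Remark 3.** The proof also gives a synthesis method. The roulette $S(t)$ is found by a linear program that depends only on the set of state pairs compatible with $t$. Hence a supervisor with at most $2^n$ states suffices.

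**Remark 4.** In the plants of Lemma 1, controllable events are possible at only one step of a run, immediately after an observation. Earlier patterns have no effect on the plant. Our lower bounds therefore persist if the supervisor remembers its earlier patterns or holds a pattern between observations.

### 4.2 Verification Algorithm and Its Optimality

The following algorithm extends the testing automaton of [8, Algorithm 2] from two strings to $k$ strings.

**Algorithm 1.** Given $G$, $H$ and $k$, do the following.

1. Construct an automaton on $k$-tuples of state pairs, starting from $k$ copies of $(x_0,q_0)$. An unobservable event moves any one component at which $H$ allows it. An observable event moves all components, provided that $H$ allows it at each of them.
2. For each reachable tuple, decide by linear programming whether one roulette meets its $k$ demands. Accept if this is so for every reachable tuple.

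A tuple is reachable exactly when its components are reached by strings of $\operatorname{supp}(L_H)$ with a common observation. Thus the algorithm tests $k$-consistency. It decides achievability for every $k\ge h_\lambda(m)$, in particular for $k=2^m$.

The strong exponential time hypothesis (SETH) [14] implies that, for no $\eta>0$, satisfiability of CNF formulas with $N$ variables can be decided in time $2^{(1-\eta)N}$ times a polynomial in the formula size. The passage from formulas to DFAs in the next proof is standard; see Wehar [15].

**Theorem 3.** *Fix a rational $\lambda\in(0,1]$ and $m\ge2$, and let $h=h_\lambda(m)$.*

1. *Achievability can be decided in time $n^h$ times a polynomial in $|\Sigma|$, $\log n$ and the largest bit length of a probability.*
2. *Under SETH, it cannot be decided in time $O(n^{h-\eta})$ for any $\eta>0$. This holds even for a fixed alphabet and a fixed finite set of probabilities.*

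**Proof.** For 1), run Algorithm 1 with $k=h$. It visits at most $n^h$ tuples. Each has at most $h|\Sigma|$ successors and gives a linear program with $2^m$ variables.

For 2), fix a critical family of size $h$, which exists by Proposition 2 and Theorem 2. Given a CNF formula, split its $N$ variables into $h$ groups of size at most $\lceil N/h\rceil$. Consider binary words that list an assignment and then one group index for each clause.

The DFA $M_i$ checks this format, stores the values of group $i$, and checks that every clause with index $i$ has a true literal in that group. Its size is $2^{N/h}$ times a polynomial. The $h$ DFAs accept a common word exactly when the formula is satisfiable.

By criticality, this happens exactly when the specification of Lemma 1 is unachievable. An $O(n^{h-\eta})$ algorithm would therefore contradict SETH. ∎

**Theorem 4.** *For every fixed rational $\lambda\in(0,1]$, deciding achievability is PSPACE-complete. Hardness holds even when $m\le1+\log_2n$, all controllable events are observable, and $\operatorname{supp}(L_H)=\operatorname{supp}(L_G)$.*

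**Proof.** To certify unachievability, guess an observation one event at a time and maintain the set of compatible state pairs. If their demands have a common roulette, then a basic feasible solution uses at most $n|\Sigma|+1$ patterns. All supports of this size can be tested in polynomial space. Savitch's theorem gives membership in PSPACE.

Deciding whether given DFAs accept a common word is PSPACE-complete [16]. Add DFAs that accept every word until their number is a power of two, say $2^{m-1}$ with $m\ge2$. Apply Lemma 1 to them and the family of Lemma 4. The resulting specification has the stated properties, and it is unachievable exactly when a common word exists. ∎

## 5 Approximate Control under Renormalization

In this section $\lambda=1$. If the plant is nonterminating and an uncontrollable event is possible at every state, then every controlled system is nonterminating. One transition probability can then rise only if another falls, so the superlanguages of [8] give no useful notion of approximation. We use a distance instead.

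**Definition 8.** The *error* of a supervisor $S$ is the supremum, over $s\in\operatorname{supp}(L_H)$, of the amount by which $S(P(s))$ misses the demand of $s$. Let $h(m,\varepsilon)$ be the least $k\ge1$ such that every $k$-consistent specification with $m$ controllable events has a supervisor of error at most $\varepsilon$.

The upper bound below uses the entropy argument of totally corrective boosting [17]. The lower bound uses the "unbalancing lights" argument [18].

**Theorem 5.** *Let $\lambda=1$. For all $m\ge1$ and $\varepsilon>0$,*

$$h(m,\varepsilon)\le\left\lceil\frac{m\ln2}{2\varepsilon^2}\right\rceil.$$

*There is an absolute constant $\beta>0$ such that $h(m,\varepsilon)\ge\beta m/\varepsilon^2$ whenever $\varepsilon\le1/400$ and $m\ge\varepsilon^{-2}$.*

**Proof.** For the upper bound, let $k$ be the stated number, let $H$ be $k$-consistent, and fix an observation. Start with the uniform roulette $p_0$. If $j<k$ and $p_j$ misses a demand of this observation by more than $\varepsilon$, select that demand. Let $p_{j+1}$ minimize the relative entropy $\mathrm{KL}(\cdot\|p_0)$ among the roulettes meeting the $j+1$ demands selected so far. This set is compact, convex and nonempty.

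The minimizer $p'$ over such a set satisfies $\mathrm{KL}(p\|p_0)\ge\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p_0)$ for every $p$ in the set [19]. Moreover $d(p_{j+1},p_j)>\varepsilon$, since $F_\rho$ does not increase total variation. Pinsker's inequality $\mathrm{KL}\ge2d^2$ gives

$$\mathrm{KL}(p_{j+1}\|p_0)>\mathrm{KL}(p_j\|p_0)+2\varepsilon^2.$$

After $k$ steps the relative entropy would exceed its maximum value $m\ln2$. Hence some $p_j$ misses no demand of the observation by more than $\varepsilon$.

For the lower bound, put

$$r=\left\lfloor\frac1{200\varepsilon}\right\rfloor\ge2,\quad \tau=\frac1{4r},\quad N=\left\lfloor\frac m2\right\rfloor,\quad R=20000,\quad u_0=\frac1{30R^2}.$$

The assumptions give $Rr^2\le N$. We proceed in three steps.

*Step 1: a graph whose small subgraphs are sparse.* Take two disjoint sets of $N$ controllable events. Join each left event to each right event independently with probability $Rr^2/N$. For $s=uN$ with $0<u\le u_0$, the expected number of $s$-element sets spanning at least $r^2s$ edges is at most

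$$\binom{2N}{s}\binom{\lfloor s^2/4\rfloor}{r^2s}\Bigl(\frac{Rr^2}N\Bigr)^{r^2s}\le\Bigl[\frac{2e}u\Bigl(\frac{eRu}4\Bigr)^{r^2}\Bigr]^s\le(2eR^2u)^s\le5^{-s}.$$

These bounds sum to at most $1/4$. By Chebyshev's inequality, the number $K$ of edges is below $Rr^2N/2$ with probability less than $1/4$. Fix a graph with $K\ge Rr^2N/2$ in which every set of $s\le u_0N$ vertices spans at most $r^2s$ edges.

*Step 2: demands that cannot all be approximated.* Write $z_i=1$ if event $i$ is enabled and $z_i=-1$ otherwise. For an edge $ij$, let $\pi_{ij}$ use weight 1 on $i$ and $j$ and weight 0 elsewhere. Then

$$\pi_{ij}(\theta)(i)=\frac{5+5z_i-z_j-z_iz_j}{24},$$

and symmetrically for $j$. Choose a sign $\chi_{ij}$, and demand the probability $(5-\tau\chi_{ij})/24$ for each of $i$ and $j$. This demand is met whenever

$$\mathbb Ez_i=\mathbb Ez_j=0,\qquad \mathbb Ez_iz_j=\tau\chi_{ij}.\tag{4}$$

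With $i$ denoting the left endpoint, let

$$Z(\theta)=\frac1K\sum_{ij}\chi_{ij}\Bigl(\pi_{ij}(\theta)(i)-\frac5{24}\Bigr).$$

Each summand has absolute value at most $7/24$. For independent uniform signs, Hoeffding's inequality gives

$$\Pr[Z(\theta)<-\tau/48]\le e^{-K\tau^2/392}<4^{-N}.$$

Only $2N$ events affect $Z$, so some choice of signs has $Z(\theta)\ge-\tau/48$ for every $\theta$. The demanded probabilities would give the value $-\tau/24$. Hence every roulette misses some demand by at least $\tau/48=1/(192r)>\varepsilon$.

*Step 3: small subfamilies can be met exactly.* Let $J$ be a set of at most $u_0Nr^2$ edges. Every set of $s$ vertices spans at most $r^2s$ edges of $J$. This follows from Step 1 if $s\le u_0N$, and from the size of $J$ otherwise. By Hall's theorem, each edge of $J$ can be assigned to one of its endpoints so that no vertex receives more than $r^2$ edges.

Let $y_{ij}$, $ij\in J$, be real numbers. One side, say the left, receives at least half of $\sum|y_{ij}|$. Choose the right values $z_j$ independently and uniformly, and let each left value $z_i$ be the sign of $\sum_jy_{ij}z_j$. Khintchine's inequality gives $\mathbb E|\sum_jy_{ij}z_j|\ge(\sum_jy_{ij}^2/3)^{1/2}$. Applying Cauchy–Schwarz to the edges assigned to each $i$, we obtain

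$$\mathbb E\sum_{ij\in J}y_{ij}z_iz_j\ge\frac1{2\sqrt3\,r}\sum_{ij\in J}|y_{ij}|\ge\tau\sum_{ij\in J}|y_{ij}|.$$

By the separation theorem, the convex hull of the vectors $(z_iz_j)_{ij\in J}$ contains $[-\tau,\tau]^J$. Thus some roulette has the correlations required by (4) on $J$. Replacing $z$ by $-z$ with probability $1/2$ makes all means zero as well.

Lemma 1, with DFAs that accept every word, now gives $h(m,\varepsilon)\ge u_0Nr^2$. Since $N\ge m/3$ and $r\ge1/(400\varepsilon)$, the bound follows. ∎

We next show that the error of a locally consistent specification can be nearly 1. Three lemmas are needed. The first is a form of the full-observation condition of [5], [6], with a short proof for general roulettes.

**Lemma 5.** *Let $b$ be a distribution on $\Sigma_c\cup\{\upsilon\}$ with $b(\sigma)\le w_\sigma b(\upsilon)$ for all $\sigma\in\Sigma_c$. Then $b=\pi_w(p)$ for a roulette $p$ that never enables a controllable event with $b(\sigma)=0$.*

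**Proof.** Let $p'$ enable each $\sigma$ independently with probability $b(\sigma)/(w_\sigma b(\upsilon))$, read as 0 if $b(\sigma)=0$. Put $p(\theta)=b(\upsilon)(1+w(\theta))p'(\theta)$. Substitution gives $\pi_w(p)=b$. Summing over all outcomes shows that $p$ has total mass 1. ∎

The second lemma uses graphs of low-degree polynomials, as in the codes of Kautz and Singleton [20].

**Lemma 6.** *For integers $\ell\ge3$ and $k\ge1$, one can construct a family of demands, in time polynomial in $\ell$ and $k$, such that:*

1. *every roulette misses some demand by at least $1-6/\sqrt\ell$;*
2. *any $k$ or fewer demands are met by a common roulette.*

**Proof.** Put $a=4\ell k^2$, and choose a prime $N$ with $\ell a\le N\le2\ell a$. Take disjoint sets $I_1,\dots,I_\ell\subseteq\mathbb F_N$ of size $a$. The controllable events are the points $(u,v)$ with $u\in\bigcup_jI_j$ and $v\in\mathbb F_N$.

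There is one demand for each curve $v=ju^2+c_1u+c_0$, where $1\le j\le\ell$ and $c_0,c_1\in\mathbb F_N$. Let $C$ consist of its $a$ points with $u\in I_j$, and let $B$ consist of its other $(\ell-1)a$ points. The weights are 1 on $C$, $\ell a$ on $B$, and 0 off the curve. The target $b$ spreads mass $1-2/\ell$ uniformly on $C$, spreads mass $1/\ell$ uniformly on $B$, and gives $\upsilon$ mass $1/\ell$.

We first prove 1). Fix a pattern $\theta$ and choose a curve uniformly. Let $E$ be the event that $\theta$ intersects $C$ and avoids $B$. Outside $E$ we have $\pi_w(\theta)(C)\le1/\ell$. Put

$$\mu_j=\frac{|\theta\cap(I_j\times\mathbb F_N)|}{N},\qquad \mu=\sum_j\mu_j.$$

Given $j$, the heights of the curve at distinct $u$ are uniform and pairwise independent. So $|\theta\cap C|$ has mean $\mu_j$, while $|\theta\cap B|$ has mean $\mu-\mu_j$ and variance at most its mean. We distinguish two cases.

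- If $\mu\le\sqrt\ell$, Markov's inequality gives $\Pr[E]\le\mu/\ell\le1/\sqrt\ell$.
- If $\mu>\sqrt\ell$, all but at most one $j$ satisfy $\mu_j\le\mu/2$. For these $j$, Chebyshev's inequality gives $\Pr[E\mid j]\le1/(\mu-\mu_j)\le2/\sqrt\ell$.

In both cases $\Pr[E]\le1/\ell+2/\sqrt\ell$. Hence the average of $\pi_w(p)(C)$ over the curves is at most $2/\ell+2/\sqrt\ell$ for every roulette $p$. Since $b(C)=1-2/\ell$, some demand is missed by at least $1-4/\ell-2/\sqrt\ell\ge1-6/\sqrt\ell$.

We now prove 2). Fix at most $k$ curves. Call a point *shared* if it lies on at least two of them, and *private* if it lies on exactly one. Two curves meet in at most two points, so the number $s$ of shared points is less than $k^2$. For each curve, the private part $B'$ of $B$ has $|B'|\ge|B|/2$.

For each shared point $\sigma$, the roulette enters *mode $\sigma$* with probability $2/a$. In this mode it enables $\sigma$. For each chosen curve through $\sigma$, it also tosses a coin to decide whether to enable the whole set $B'$ of that curve. All other controllable events are disabled.

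At a curve through $\sigma$, the outcome $\sigma$ has probability at least $1/2$ when $B'$ is disabled, and at most $2/|B|$ when $B'$ is enabled. Since $1/(\ell|B|)\le b(\sigma)\le1/a$ and $a\ge4\ell$,

$$\frac2{|B|}\le\frac{b(\sigma)}{2/a}\le\frac12.$$

Thus the coin of this curve can be biased so that mode $\sigma$ contributes exactly $b(\sigma)$ to the outcome $\sigma$.

These modes have total probability $2s/a\le1/(2\ell)$. At each chosen curve, they contribute:

- exactly the target to each shared point;
- nothing to the private points of $C$;
- at most $1/(2\ell|B'|)\le1/(\ell|B|)$ to each point of $B'$;
- at most $1/(2\ell)$ to $\upsilon$.

Let $b'$ be the target minus these contributions. It is nonnegative, has mass $1-2s/a$, and vanishes on shared points. On the curve it satisfies $b'(\sigma)\le1/a\le1/(2\ell)\le b'(\upsilon)$, and all weights there are at least 1. By Lemma 5, the normalized $b'$ is produced by a roulette that enables only private points of this curve.

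With the remaining probability $1-2s/a$, run these roulettes for all chosen curves and enable the union of their patterns. Private points affect only their own curve. Hence every chosen demand is met exactly. ∎

The last lemma is a gap version of DFA intersection, whose inapproximability is due to Condon *et al.* [21]. Appendix A proves the form that we need.

**Lemma 7.** *Fix a language in PSPACE. For each input, one can compute in polynomial time a polynomially bounded integer $k$ with the following property. For every $K$, one can construct $K$ DFAs, in time polynomial in $K$ and the input length, such that:*

1. *if the input is in the language, some word is accepted by all of them;*
2. *otherwise, no word is accepted by more than $k$ of them.*

**Theorem 6.** *Let $\lambda=1$ and fix $\varepsilon\in(0,1)$.*

1. *For every $k$ there is a $k$-consistent specification, with a number of controllable events polynomial in $k$, for which every supervisor has error at least $1-\varepsilon$.*
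2. *With $m$ part of the input, it is PSPACE-hard to distinguish achievable specifications from those for which every supervisor has error at least $1-\varepsilon$.*

*Both statements hold with $G$ and $H$ nonterminating, $\operatorname{supp}(L_H)=\operatorname{supp}(L_G)$, and all controllable events observable.*

**Proof.** Take $\ell=\lceil36/\varepsilon^2\rceil$. For 1), combine Lemmas 6 and 1, using DFAs that accept every word.

For 2), take $k$ from Lemma 7 and construct the family of Lemma 6. Let $K$ be its size, construct the $K$ DFAs of Lemma 7, and apply Lemma 1. If the input is in the language, some observation carries all $K$ demands, so every supervisor has error at least $1-\varepsilon$. Otherwise every observation carries at most $k$ of these demands, and the specification is achievable by Proposition 1.

In Lemma 6, each target is positive exactly on its curve and on $\upsilon$. Together with the construction in Appendix A, this gives the additional properties. ∎

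## 6 Conclusions

We have examined how far the partial-observation theory of [8] extends when the plant may retry after a disabled event. The results are as follows.

1. For every $\lambda>0$, a specification can force every entry of a roulette. For $m\ge2$, the consistency order rises from two to between $2^{m-1}$ and $2^m$.
2. For fixed $\lambda>0$ and $m\ge2$, this order is the optimal verification exponent under SETH. With logarithmically many controllable events, verification is PSPACE-complete.
3. For $\lambda=1$, the order needed for error $\varepsilon$ is $\Theta(m/\varepsilon^2)$ when $\varepsilon\le1/400$ and $m\ge\varepsilon^{-2}$. Distinguishing zero error from nearly maximal error is PSPACE-hard.

We have not determined $h_\lambda(m)$ exactly. Example 1 shows that the lower bound of Theorem 2 is not always the true value. The lower bounds of Section 5 are proved only for $\lambda=1$. The corresponding lower bounds for supervisors that must enable events independently, as in [5], [6], are also left open.

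## Appendix A: Construction of the Automata

**Proof of Lemma 1.** Add the new uncontrollable events $\alpha_1,\alpha_2,0,1,\#$. Only $\alpha_1$ and $\alpha_2$ are unobservable. Both $G$ and $H$ use states $y_1,\dots,y_K$, disjoint copies of the DFAs, states $x_1,\dots,x_K$, and a sink. The initial state is $y_1$. The transitions are as follows.

1. From $y_i$, the event $\alpha_1$ leads to $y_{i+1}$ if $i<K$, and $\alpha_2$ leads to the initial state of $M_i$.
2. The events 0 and 1 act as in $M_i$. From each accepting state of $M_i$, the event $\#$ leads to $x_i$.
3. If $D_i=(\rho_i,b_i)$, then at $x_i$ the plant uses $\rho_i$ and the specification uses $b_i$. Every event of positive probability leads to the sink.
4. The sink has a loop labeled 0.

At all states other than the $x_i$, both automata use the uniform distribution on the outgoing transitions. No controllable event is possible at these states, so every roulette meets their demands. The strings with observation $v\#$ are exactly the strings $\alpha_1^{i-1}\alpha_2v\#$ for which $M_i$ accepts $v$, and such a string reaches $x_i$. The two automata are always in the same state, which gives the bounds on $n$. ∎

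**Proof of Lemma 7.** Take a deterministic polynomial-space machine for the language. On the given input, its configurations are words of a polynomial length $k$ over a fixed alphabet $\Gamma$. The successor map is given by a rule on three adjacent symbols and fixes halting configurations. Extend the rule arbitrarily to all triples, so that it defines a map $\mathrm{next}:\Gamma^k\to\Gamma^k$.

Choose a prime field with between $\max(K,|\Gamma|)$ and twice that many elements. Embed $\Gamma$ in it and choose distinct elements $\xi_1,\dots,\xi_K$. For $C\in\Gamma^k$, let $f_C$ be the polynomial of degree less than $k$ whose coefficients are the symbols of $C$.

The automaton $M_i$ accepts a sequence $C_0\cdots C_T$ of blocks of length $k$ when $C_0$ is the initial configuration, $C_T$ contains the accepting state, and

$$f_{\mathrm{next}(C_t)}(\xi_i)=f_{C_{t+1}}(\xi_i)\qquad(0\le t<T).$$

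It stores a position in the block, two symbols, three field elements and a bounded number of flags. Hence it has polynomial size. Encoding $\Gamma$ by binary words of a fixed length preserves this bound.

An accepting computation is accepted by every $M_i$. Suppose that the machine rejects and that some $M_i$ accepts $C_0\cdots C_T$. Then $C_{t+1}\ne\mathrm{next}(C_t)$ for some $t$. The two corresponding polynomials agree at fewer than $k$ points. Therefore fewer than $k$ of the automata accept this word. ∎
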